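# Tracking Regret with Few Stored Numbers: Limits for Stable Continuous Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-matching⁺, the learning rule used to solve heads-up limit Texas hold'em, stores one number per action. Over $T$ rounds it has regret $O(k\sqrt T)$ against action sequences with $k$ constant segments, whereas the optimal rate is $\sqrt{kT}$. We show that this gap is forced by memory for a broad class of algorithms that includes regret-matching⁺. The class consists of deterministic two-action learners whose stored real numbers depend continuously on the data, and which are stable, meaning that one round has bounded influence on later play. With a bounded number of stored values, no such learner can replace the factor $k$ by any function that is $o(k)$. For each fixed $1/2<\alpha<1$, allowing logarithmic influence, regret $O(k^\alpha\sqrt T)$ takes $\Theta(\log\log T)$ stored values. We also construct an unstable continuous learner that stores four numbers and has regret $O(\sqrt{kT}\log T)$. Finally, we show that the original bound for regret-matching⁺ is tight in the number of actions as well as in $k$.

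## Introduction

Storage is a central constraint in solving large imperfect information games. Counterfactual regret minimization runs a separate learner at every information set, so each extra number kept by that learner is paid for trillions of times. Tammelin *et al.* [2015] solved heads-up limit Texas hold'em with regret-matching⁺, which keeps a single number for each action.

As a partial explanation of its success, they proved a tracking regret bound. If values have range $L$ and the action set is $A$, then regret-matching⁺ has regret at most $kL\sqrt{|A|T}$ against any action sequence with at most $k$ constant segments. This holds for all $k$ at once, but it says nothing once $k$ reaches $\sqrt T$.

Better dependence on $k$ is available. The Fixed Share algorithm of Herbster and Warmuth [1998] obtains roughly $\sqrt{kT}$ when tuned for a known $k$. For unknown $k$, the standard method combines about $\log T$ learners that work on different time scales [Hazan and Seshadhri, 2009; Daniely *et al.*, 2015; Zhang *et al.*, 2018; Pasteris *et al.*, 2024]. Lu and Hazan [2022] reduced the count to order $\log\log T$ at some cost in regret. They also proved a limit on further reductions, but it applies only to the recursion used in their analysis. Memory lower bounds for prediction with experts [Srinivas *et al.*, 2022; Peng and Rubinstein, 2023] concern growth in the number of actions. These results leave open whether a better nonlinear update of a few numbers could improve on regret-matching⁺ at an information set with two actions.

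We prove that no continuous and stable update can do so. Our lower bound allows the update to be nonlinear, to depend on the round and the horizon, and to use unlimited precision and computation. It does not assume that the learner is assembled from smaller learners. We give a stable construction that matches the bound up to a constant factor in memory, and an unstable construction that escapes it. All results concern deterministic learners facing arbitrary value sequences. We make no claim about convergence rates in self-play.

## Background

In round $t$ a learner chooses a distribution $\sigma^t$ over $A$. It then observes values $v^t(a)$, any two of which differ by at most $L$. Its instantaneous regret is $r^t(a)=v^t(a)-\sum_b\sigma^t(b)v^t(b)$. A *comparator* is an action sequence $c_1,\dots,c_T$. The tracking regret $R_k$ is the supremum of $\sum_t r^t(c_t)$ over all value sequences and all comparators that switch at most $k-1$ times.

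Regret-matching⁺ keeps $Q^t=(Q^{t-1}+r^t)^+$, with $Q^0=0$. It plays in proportion to $Q^{t-1}$, or uniformly if that vector is zero.

### Two Actions

Apart from Theorem 1, we use actions $+1$ and $-1$ with values $g_t$ and $-g_t$, where $g_t\in[-1,1]$ is the *input*. We describe the learner's strategy by its mean $x_t\in[-1,1]$. Its payoff is $x_tg_t$, and its regret against $c$ is $\sum_t(c_t-x_t)g_t$.

A learner for more actions induces a two-action learner when all actions but one are given the same value. Our lower bounds apply whenever the induced learner meets their hypotheses.

### Registers and Stability

A learner with $m$ *registers* has a state $s_t\in\mathbb R^m$ and follows
$$x_t=f_t(s_{t-1}),\qquad s_t=F_t(s_{t-1},g_t).$$
The initial state and the maps $f_t,F_t$ are arbitrary and may depend on $T$.

Regret-matching⁺ is very sensitive while $Q$ is near zero, so we impose regularity only after a *warm-up*. The warm-up consists of the first $\lfloor T/2\rfloor$ rounds, with $g_t=-1$ if $x_t\ge0$ and $g_t=1$ otherwise. Fix these inputs and let the remaining ones vary.

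- The learner is *continuous* if every state $s_t$ is a continuous function of the remaining inputs.
- For $\Lambda\ge1$, it is *$\Lambda$-stable* if changing any one remaining input by $\epsilon$ changes $(x_1,\dots,x_T)$ by at most $\Lambda|\epsilon|$ in Euclidean norm.

A learner that has these properties on all input sequences qualifies automatically. For example, gradient descent with step size $1/\sqrt T$ is continuous and $1$-stable. So is gradient descent with step size $1/\sqrt\ell$, restarted every $\ell$ rounds. Stability therefore permits learners that react very quickly.

## The Limits of Small Memory

We first examine regret-matching⁺ itself, and then all stable continuous learners. Proofs follow the conclusion.

### Regret-matching⁺

**Theorem 1** *For all $|A|,k,T\ge2$, regret-matching⁺ has*
$$R_k\ge \frac{L}{480}\min\left\{T,\;k\sqrt{|A|T}\right\}.$$

Together with the trivial bound $LT$, the bound of Tammelin *et al.* is therefore tight. Any improvement needs a different algorithm. The next theorem places regret-matching⁺ in the class where we look for one.

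**Theorem 2** *For two actions and $T\ge2$, regret-matching⁺ is a continuous learner with two registers, and is $\Lambda$-stable for an absolute constant $\Lambda$.*

### Arbitrary Update Rules

**Theorem 3** *Fix $m$, $\Lambda$, and a function $\phi$ with $\phi(k)/k\to0$. For all sufficiently large $T$, no continuous $\Lambda$-stable learner with $m$ registers satisfies $R_k\le \phi(k)\sqrt T$ for every $1\le k\le T$.*

The same argument measures how fast the memory must grow.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $0\le\alpha<1$ and $\Gamma\ge1$. If a continuous $\Lambda$-stable learner with $m$ registers satisfies $R_k\le\Gamma k^\alpha\sqrt T$ for every $1\le k\le T$, then*
$$\Gamma\Lambda\ \ge\ c\,T^{\,((1-\alpha)/26)^{m+1}}.$$
*In particular, for fixed $\alpha$, if $\Gamma$ and $\Lambda$ are at most polylogarithmic in $T$, then $m=\Omega(\log\log T)$.*

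The proof has three parts.

1. A tracking guarantee at a given time scale forces the state to determine a bounded quantity $\psi$ whose increments nearly equal the inputs. Thus every good learner implicitly holds something like the clipped sum that regret-matching⁺ holds explicitly. Stability makes $\psi$ Lipschitz.
2. On random inputs, the quantities for well-separated time scales have a Jacobian determinant with positive expectation.
3. By the Borsuk–Ulam theorem, a continuous state that determines all these quantities needs one register for each.

## Two Constructions

### A Stable Learner

Doubly exponential time scales, an idea of Lu and Hazan [2022], give a matching upper bound.

**Theorem 5** *Fix $1/2<\alpha<1$ and let $\kappa=\alpha/(1-\alpha)$. For all $T\ge4$ and integers $M\ge1$, there is a continuous $(8+\sqrt M)$-stable learner with at most $2M$ registers and*
$$R_k\le C_\alpha\,T^{\kappa^{-M}}k^\alpha\sqrt T\qquad\text{for all }1\le k\le T.$$

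In both Theorem 4 and Theorem 5, the exponent of the overhead decays geometrically with the number of registers. Taking $M=\lceil\log_\kappa\log_2T\rceil$ makes the overhead constant. So among continuous $(\log T)$-stable learners, regret $O(k^\alpha\sqrt T)$ for all $k$ requires exactly $\Theta(\log\log T)$ registers.

### An Unstable Learner

Theorem 4 needs continuity, because one real number can encode all the registers of Theorem 5. It is less obvious that it needs stability.

**Theorem 6** *For every $T\ge2$ there is a learner with four registers, whose maps $f_t,F_t$ are continuous on its reachable states, with $R_k=O(\sqrt{kT}\log T)$ for all $1\le k\le T$.*

This learner tries to keep a rounded record of the past. Any continuous rounding rule can be held undecided by a suitable input, an obstacle known as Buridan's principle [Lamport, 2012]. Our learner arranges that the only inputs keeping it undecided are ones it can predict, and it bets on them. The construction uses very high precision and is not meant for practice.

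## Conclusion

Among deterministic continuous learners with bounded memory and a bounded stability constant, the linear dependence on $k$ in the tracking bound of regret-matching⁺ cannot be improved. With logarithmic stability, every fixed exponent strictly between $1/2$ and $1$ costs $\Theta(\log\log T)$ registers.

At exponent $1/2$, our lower bound remains $\Omega(\log\log T)$, while the standard algorithms use order $\log T$ numbers. We do not close that gap. The lower bound also does not cover randomized learners or discontinuous updates, such as truncation to fixed point.

## Proofs

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

Lemma 1 is a form of the norm monotonicity observed by Anagnostides *et al.* [2025].

**Lemma 1** *Regret-matching⁺ satisfies $\|Q^t\|_2^2\ge\|Q^{t-1}\|_2^2+\|(r^t)^+\|_2^2$.*

**Proof** For $q\ge0$ we have $((q+r)^+)^2\ge q^2+2qr+(r^+)^2$. This is immediate if $q+r\ge0$, and otherwise the right side is $q(q+2r)\le0$. Sum over actions and use $\langle Q^{t-1},r^t\rangle=0$. □

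**Proof of Theorem 1** Scale so that $L=1$. For the first $\lceil T/2\rceil$ rounds, give value 1 to the $\lfloor|A|/2\rfloor$ least likely actions and 0 to the rest. The learner earns at most the average value, which is at most $1/2$. Hence some action has nonnegative regret over these rounds, and we use it as the comparator's first segment. Also $\|(r^t)^+\|_2^2\ge|A|/12$ in each round. By Lemma 1, from then on $\|Q\|_2\ge N:=\sqrt{|A|T/24}$.

Now play up to $k-1$ segments of length $\lceil N/6\rceil$, stopping at round $T$ and using zero values in any leftover rounds. At the start of a segment, let $N'=\|Q\|_2$ and choose $a$ with the smallest $Q(a)$, so that $Q(a)\le N'/\sqrt2$. Give value 1 to $a$ alone throughout the segment. Since $\|Q\|_1\ge N'$ during the segment,
$$\sigma^t(a)\le \frac1{\sqrt2}+\frac16<\frac78 .$$
The comparator plays $a$. Its total regret is at least $\frac18\min\{\lfloor T/2\rfloor,(k-1)N/6\}$, which implies the claim. □

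**Proof of Theorem 2** Write $h=\|Q\|_2$, $d=Q_+-Q_-$ and $\Sigma=Q_++Q_-=\sqrt{2h^2-d^2}$, so that $x=d/\Sigma$. Each warm-up round gives some action regret at least 1. By Lemma 1, $h\ge h_0:=\sqrt{\lfloor T/2\rfloor}$ ever after, which gives continuity.

Vary one later input. The subsequent states are continuous and piecewise rational in it, with finitely many pieces on which the pattern of resets to zero is constant. It suffices to bound derivatives on each piece. Denote them by dots, and put $E=\max(|\dot h|,|\dot d|)$. Then $|\dot Q_\pm|\le CE$ and $|\dot x|\le CE/h$. Just after the varied round, $E\le4$. Each round multiplies $E$ by at most a constant, so we may assume that $T$ is large.

In a later round with no reset, $d'=d+2g$ and $h'^2=h^2+2g^2(1+x^2)$. Therefore
$$\dot d'=\dot d,\qquad |\dot h'-\dot h|\le CE/h^2 .$$

If $Q_-$ is reset, then beforehand $Q_-\le2$, and $d'=h'=Q_++2gQ_-/\Sigma$. Differentiating $h^2-d^2=2Q_+Q_-$ gives $|\dot Q_-|\le C(|\dot h-\dot d|+E/h)$. Both $\dot h$ and $\dot h'$ are within $C(|\dot Q_-|/h+E/h^2)$ of $\dot Q_+$. Therefore
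$$\dot d'=\dot h',\qquad |\dot h'-\dot h|\le C|\dot h-\dot d|/h+CE/h^2 .$$
A reset of $Q_+$ is the same with $-d$ in place of $d$.

Consider $n$ consecutive rounds. Let $E_0$ be the initial value of $E$, let $E^*$ be its maximum, and let $V$ be the total variation of $\dot h$. Then $E^*\le E_0+V$.

If two successive resets concern the same action, the term $|\dot h\mp\dot d|$ at the second is at most the variation of $\dot h$ between them. Successive resets of different actions are at least $h_0$ rounds apart, since $d$ moves by at most 2 per round. Hence
$$V\le \frac{CnE^*}{h_0^2}+\frac C{h_0}\Big(V+2E^*\big(1+n/h_0\big)\Big).$$
For large $T$, and $n$ at most a small constant times $T$, this gives $V\le E^*/2$ and so $E^*\le2E_0$. A constant number of such stretches cover all rounds. Thus $|\dot x_t|\le C/\sqrt T$ for every $t$, which proves stability. □

**Setting for Lemmas 2–4.** Fix a continuous $\Lambda$-stable learner with $m$ registers. Say that it has a *$(B,W)$ guarantee*, with $B,W\ge0$, if on every input sequence its regret against every comparator is at most $B$ plus $W$ times the number of switches. Padding with zero inputs shows that the guarantee also holds on prefixes.

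After the warm-up, draw the inputs independently with density $p(g)\propto(1-g^2)^4$ on $[-1,1]$. All intervals below lie after the warm-up. For an interval $I$, define
$$\partial_I=\frac1{|I|}\sum_{t\in I}\frac{\partial}{\partial g_t},\qquad \zeta_I=-\frac1{|I|}\sum_{t\in I}\frac{p'(g_t)}{p(g_t)} .$$
The variable $-p'(g)/p(g)=8g/(1-g^2)$ has mean zero and a finite fourth moment, and its product with $g$ has mean 1. Consequently
$$\Big\|\sum_{t\in I}g_t\Big\|_4\le C\sqrt{|I|},\qquad \|\zeta_I\|_4\le \frac C{\sqrt{|I|}},\qquad \mathbb E\Big[\zeta_I\sum_{t\in I}g_t\Big]=1.\tag{1}$$
Lipschitz constants of functions of the inputs refer to the $\ell_1$ norm.

**Lemma 2** *Suppose the learner has a $(B,W)$ guarantee. Take $K$ consecutive blocks of rounds, and let $S_b$ be the sum of the inputs in block $b$. There are $\psi_0,\dots,\psi_K$ such that:*

*(a) $\psi_b$ is a function of the state at the end of block $b$ (for $b=0$, at the start of block 1);*

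*(b) $|\psi_b|\le W/2$;*

*(c) the errors $e_b=\psi_b-\psi_{b-1}-S_b$ satisfy $\sum_b\mathbb E|e_b|\le3B$;*

*(d) $\psi_b$ is $2\Lambda\sqrt K$-Lipschitz as a function of the inputs.*

**Proof** We use a risk-averse value recursion of the kind studied by Ruszczyński [2010]. Let
$$\rho(Y)=\sup\{\mathbb E[uY]:0\le u\le2,\ \mathbb Eu=1\},$$
where $u$ ranges over random variables. The functional $\rho$ is monotone and subadditive, and $\rho(Y)\le\sup Y$. By Jensen's inequality,
$$e^{\lambda\rho(Y)}\le2\,\mathbb Ee^{\lambda Y}\qquad(\lambda>0).\tag{2}$$
Take $u=1+(\chi-\mathbb E\chi)/2$ with $\chi=\operatorname{sign}(Y-\mathbb EY)$. This gives $\rho(Y)\ge\mathbb EY+\frac12\mathbb E|Y-\mathbb EY|$. Hence, for any number $V\ge\rho(Y)$,
$$\mathbb E|Y-V|\le3(V-\mathbb EY).\tag{3}$$

Let $G_b$ be the learner's payoff in block $b$. For $c=\pm1$, set $V^c_K=0$ and define backwards
$$Y^c_b=cS_b-G_b+V^c_b,\qquad V^c_{b-1}=\max\{\rho(Y^c_b),\ \rho(Y^{-c}_b)-W\}.$$
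Here $\rho$ is taken over the inputs of block $b$, with the state at its start held fixed. Put $\psi_b=(V^-_b-V^+_b)/2$. Properties (a) and (b) follow from the recursion.

For (c), note that $V_0^c$ is at most the largest possible regret over the blocks, less $W$ per switch, for a comparator that enters them playing $c$. Let $P^c$ be the regret against the constant action $c$ before the blocks. The guarantee gives $P^c+V^c_0\le B$.

The sum $P^++P^-$ is $-2$ times the learner's earlier payoff. That payoff is nonpositive in the warm-up and has mean zero afterwards. Thus $\mathbb E(V_0^++V_0^-)\le2B$. Since $S_b$ and $G_b$ have mean zero, (3) telescopes:
$$\sum_b\mathbb E|Y^c_b-V^c_{b-1}|\le3\sum_b\mathbb E(V^c_{b-1}-V^c_b)=3\,\mathbb EV^c_0 .$$
The identity $2e_b=(Y_b^--V^-_{b-1})-(Y^+_b-V^+_{b-1})$ now gives (c).

For (d), take two histories through block $b$ that differ by $\epsilon>0$ in one input. Continue both with the same random inputs, and mark the second by primes. Let $\Delta_i=\max_c(V^c_i-V'^c_i)$. Subadditivity, monotonicity and (2) give, conditionally on the inputs before block $i>b$,
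$$e^{\lambda\Delta_{i-1}}\le2\,\mathbb E\,e^{\lambda(G'_i-G_i+\Delta_i)} .$$
Iterating, and summing over the rounds of blocks $b+1,\dots,K$,
$$e^{\lambda\Delta_b}\le2^K\,\mathbb E\exp\Big(\lambda\sum_t(x'_t-x_t)g_t\Big)\le2^Ke^{\lambda^2\Lambda^2\epsilon^2/2}.$$
For the last step, Hoeffding's lemma shows that $\exp\big(\lambda\sum(x'_t-x_t)g_t-\frac{\lambda^2}2\sum(x'_t-x_t)^2\big)$ is a supermartingale, and stability gives $\sum(x'_t-x_t)^2\le\Lambda^2\epsilon^2$. Optimizing $\lambda$ yields $\Delta_b\le\Lambda\epsilon\sqrt{2K\ln2}$. Exchanging the two histories proves (d). □

A *certificate of order $j$* consists of the following.

- Disjoint nonempty intervals $I_1,\dots,I_j,N$, in that time order, with every $|I_i|\ge|N|$. We call $N$ the *window*.
- Functions $Z_1,\dots,Z_j$ of the inputs. Each $Z_i$ is $\Lambda_i$-Lipschitz and is determined by the state at some time no earlier than the end of $N$.

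Its *size* is $H=j!\prod_i\Lambda_i$. Its *value* is $D=\mathbb E\,\omega$, where $\omega=\det[\partial_{I_l}Z_i]_{i,l\le j}$. The certificate of order 0 has all rounds after the warm-up as its window, and $H=D=1$.

**Lemma 3** *If there is a certificate of order $j$ with positive value, then $m\ge j$.*

**Proof** By Rademacher's theorem, there is an interior input vector $g$ at which $Z=(Z_1,\dots,Z_j)$ is differentiable and $J=[\partial_{I_l}Z_i]$ is invertible. For small $\theta\in\mathbb R^j$, use the inputs $g+\sum_l\theta_l\mathbf 1_{I_l}/|I_l|$, and let $s(\theta)$ be the state at the start of $N$. The later inputs are fixed, so $s(\theta)$ determines $Z(\theta)$.

On a small enough sphere about the origin,
$$Z(\theta)-Z(-\theta)=2J\theta+o(\|\theta\|)\ne0,$$
so $s(\theta)\ne s(-\theta)$ everywhere on that sphere. Since $s$ is a continuous map into $\mathbb R^m$, the Borsuk–Ulam theorem gives $m\ge j$. □

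**Lemma 4** *Suppose there is a certificate of order $j$ with window length $n$, size $H$ and value $D$. Suppose the learner has a $(B,W)$ guarantee with $W\le\sqrt n$, and let $K$ be an integer with $1\le K\le n/2$. Then there is a certificate of order $j+1$ with window length at least $n/(4K)$, size $2(j+1)\Lambda\sqrt K\,H$, and value at least*
$$D-CH\left[\frac{(j+1)W}{\sqrt n}+\frac1{\sqrt K}+\Big(\frac B{\sqrt n}\Big)^{2/3}\frac1{K^{1/6}}\right].\tag{4}$$

**Proof** Let $\ell=\lfloor n/(2K)\rfloor\ge n/(4K)$. Place $K$ consecutive blocks of length $2\ell$ in the window and apply Lemma 2. For each $b$, form a certificate of order $j+1$ as follows: $I_{j+1}$ is the first half $J_b$ of block $b$, the new window is its second half, and $Z_{j+1}=\psi_b$. Each of these has the stated window length and size. We show that the average of their values $D_b$ is at least (4).

Fix $b$, and let $A_1,\dots,A_{j+1}$ be the cofactors of the last row of the enlarged matrix. They involve only $Z_1,\dots,Z_j$, so $|A_l|\le H$, and $A_{j+1}=\omega$. For smooth functions, the Piola identity states that $\sum_l\partial_{I_l}A_l=0$ [Evans, 2010, §8.1.4]. The joint density $P$ vanishes on the boundary of the cube and satisfies $\partial_IP=-\zeta_IP$. Integration by parts therefore gives
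$$D_b=\mathbb E\sum_lA_l\,\partial_{I_l}\psi_b=\mathbb E\Big[\psi_b\sum_lA_l\zeta_{I_l}\Big].$$
This identity extends to Lipschitz functions: extend them to the whole space and mollify, so that their gradients converge boundedly almost everywhere.

By (1) and Lemma 2(b), the terms with $l\le j$ have total magnitude at most $CjHW/\sqrt n$. Write $\zeta_b=\zeta_{J_b}$ and $\Xi=\frac1K\sum_b\psi_b\zeta_b$. Then
$$\frac1K\sum_bD_b\ \ge\ \mathbb E[\omega\,\Xi]-\frac{CjHW}{\sqrt n}\ \ge\ D-H\,\mathbb E|\Xi-1|-\frac{CjHW}{\sqrt n}.$$
It remains to bound the three parts of
$$\Xi-1=\frac1K\sum_b\psi_{b-1}\zeta_b+\frac1K\sum_b(S_b\zeta_b-1)+\frac1K\sum_be_b\zeta_b .$$

The first is an average of martingale differences. Its $L^2$ norm is at most $CW/\sqrt{K\ell}\le CW/\sqrt n$.

By (1), the second is an average of independent variables with mean zero and bounded variance. Its $L^2$ norm is at most $C/\sqrt K$.

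For the third, we have $\|e_b\|_4\le W+\|S_b\|_4\le C\sqrt n$ and $\|\zeta_b\|_4\le C\sqrt{K/n}$. Hölder's inequality gives
$$\mathbb E|e_b\zeta_b|\le(\mathbb E|e_b|)^{2/3}\,\|e_b\|_4^{1/3}\,\|\zeta_b\|_4 .$$
By concavity and Lemma 2(c), the average over $b$ is at most
$$C(B/K)^{2/3}n^{1/6}(K/n)^{1/2}=C(B/\sqrt n)^{2/3}K^{-1/6}.$$
Adding the three bounds gives (4). □

**Proof of Theorem 3** Suppose that such a learner exists. For every $w>0$ there is $b\ge0$, independent of $T$, with $\phi(k)\le b+w(k-1)$ for all $k$. The learner then has a $(b\sqrt T,w\sqrt T)$ guarantee.

We claim that for each $j$ there are positive constants $a_j,H_j$, depending only on $j,\Lambda,\phi$, with the following property. For large $T$ there is a certificate of order $j$ with window length at least $a_jT$, size at most $H_j$, and value at least $\frac12+2^{-j-1}$. This holds for $j=0$.

Given the claim for $j$, choose $w\le\sqrt{a_j}$ so small that the first loss term in (4) is at most $2^{-j-3}$. This fixes $b$. Then choose $K$ so large that the other two terms total at most $2^{-j-3}$. Neither choice depends on $T$, so Lemma 4 applies for large $T$ and gives the claim for $j+1$. The case $j=m+1$ contradicts Lemma 3. □

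**Proof of Theorem 4** Let $\beta=26/(1-\alpha)$, $y_0=C_0\Gamma\Lambda$ and $y_{j+1}=y_j^\beta$. Here $C_0\ge8$ is at least three times the constant in (4). We claim that whenever $y_j\le T$, there is a certificate of order $j$ with
$$T/n\le y_j,\qquad H\le y_j,\qquad D\ge1-\sum_{i<j}1/y_i>0 .$$
This holds for $j=0$.

Suppose it holds for $j$, and that $y_{j+1}\le T$. Write $y=y_j$, and note that $y\ge\max(j+1,\Gamma,\Lambda)$. Let $q=y^{6/(1-\alpha)}$. By concavity, $k^\alpha\le q^\alpha+q^{\alpha-1}(k-1)$ for all $k\ge1$. So the learner has a $(B,W)$ guarantee with
$$W=\Gamma y^{-6}\sqrt T\le y^{-9/2}\sqrt n,\qquad B=qW .$$
Take $K=\lceil q^4\rceil$. Then $4Ky\le y_{j+1}\le T$, so $K\le n/2$ and Lemma 4 applies.

The new window has length at least $T/(4Ky)\ge T/y_{j+1}$. The new size is at most $2y^3\sqrt K\le y_{j+1}$. Each bracketed term in (4) is at most $y^{-3}$, so the value falls by at most $C_0y^{-2}\le1/y$. This proves the claim.

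Lemma 3 now forces $y_{m+1}>T$. That is, $(C_0\Gamma\Lambda)^{\beta^{m+1}}>T$. □

The two constructions use standard facts about gradient descent and Hedge. Write $\operatorname{clip}$ for projection onto $[-1,1]$. Gradient descent, $y\leftarrow\operatorname{clip}(y+\eta g)$, has regret at most $2/\eta+\eta n/2$ on any $n$ consecutive rounds [Zinkevich, 2003]. Hedge with prior $\pi$ weights learner $i$ in proportion to $\pi_i\exp(\Pi_i/\sqrt T)$, where $\Pi_i$ is its cumulative payoff. For payoffs in $[-2,2]$, it trails learner $i$ by at most $C\sqrt T(1+\ln(1/\pi_i))$ [Freund and Schapire, 1997].

**Proof of Theorem 5** We may assume $M\le\lceil\log_\kappa\log_2T\rceil$, since that value already makes $T^{\kappa^{-M}}\le2$. Let $k_i=T^{\kappa^{-i}}$. For $1\le i\le M$, put
$$w_i=k_i^\alpha=k_{i-1}^{1-\alpha}\le\sqrt T,\qquad \ell_i=\lceil T/w_i^2\rceil .$$
Learner $i$ runs gradient descent with step $\eta_i=1/\sqrt{\ell_i}$ and restarts at zero every $\ell_i$ rounds. Combine these learners by Hedge with $\pi_i\propto2^i$. The registers hold their plays $y^i$ and payoffs $\Pi_i$, all of which are updated continuously.

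Splitting time at switches and restarts shows that, for each $i$,
$$R_k\le C\sqrt T\,\big(k/w_i+w_i+M-i+1\big).$$
If $k_i\le k\le k_{i-1}$, the first two terms in parentheses are each at most $k^\alpha$. The rest is at most $C_\alpha k^\alpha$, because $\log_2k_i\ge\kappa^{M-1-i}$. If $k<k_M$, learner $M$ gives $R_k\le Ck_M^\alpha\sqrt T$. This proves the regret bound.

For stability, differentiate with respect to one input $g_t$. The derivative of $y^i$ equals $\eta_i$ until the first clip or restart, and is zero afterwards. Its squares therefore sum to at most 1.

Until that time, the partial sums of $\eta_ig_u$ over $u>t$ have magnitude at most 3, since $y^i$ stays in $[-1,1]$. So the derivative of $\Pi_i$ has magnitude at most 4, and the derivative of the Hedge weights has $\ell_1$ norm at most $8/\sqrt T$. The derivative of $(x_1,\dots,x_T)$ therefore has Euclidean norm at most $\sqrt M+8$. □

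**Proof of Theorem 6** *A reference learner.* Run gradient descent with each step size $\eta_j=\sqrt{2^j/T}$, for $0\le j\le\log_2T$. Combine the copies by Hedge with $\pi_j\propto2^{-j}$, charging copy $j$ an extra $\eta_j$ per round. In each round the mixture moves by at most the weighted mean of the $\eta_j$, plus $C/\sqrt T$.

Let $y_0,y_1,\dots$ be its plays on inputs $e_0,e_1,\dots$. Comparing with the copy that has $2^j\le k<2^{j+1}$ gives, for every $n\le T$ and every comparator with at most $k$ segments,
$$\sum_{i<n}(c_i-y_i)e_i+\sum_{i<n}|y_{i+1}-y_i|\le C\sqrt{kT}.\tag{5}$$

*A tree of records.* The vertices are the integer lists $q=(a_0,\dots,a_i)$ with $a_0=0$, entries in $[-T,T]$, and $i\le T+1$. For each list with $i\le T$, add the following edges of unit length.

- Join each extension $(q,a)$ to $(q,a+1)$. These edges form the *line* of $q$, whose points we write as $(q,S)$ for real $S\in[-T,T]$.
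- Join $q$ to $(q,a_i)$. This edge is the *stem* of $q$.

The result is a finite tree. It embeds in the plane, so a point $z$ of it takes two registers. We say that $q$ *owns* its line and the interior of its stem. The *label* of $(q,S)$ is $S$, and the label on the stem is $a_i$.

Let $\Theta=C_1\ln T$, with $C_1$ chosen below. On the line of $q$, let $Y(z)$ be the reference learner's play after the inputs $\operatorname{clip}((a_{j+1}-a_j)/\Theta)$, $j<i$. Set $Y=y_0$ at the root and interpolate linearly along stems.

Orient every edge. If $z$ is a fraction $u$ of the way along an edge from $q$ to $q'$, define the *guess* $\hat g=4u-2$. Let $b(z)=\operatorname{clip}(T\hat g)$ for $|\hat g|\le3/2$, tapering linearly to zero at $|\hat g|=2$. Both $Y$ and $b$ are continuous on the tree.

*The learner.* The state is $(z,S,w)$. Initially $z$ is the vertex $(0,0)$, $S=0$ and $w=1/T$. The learner computes $X=Y(z)+wb(z)/2$ and plays $x=\operatorname{clip}(X)$. On input $g$ it forms
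$$\tilde g=g-\min\{1,T(X-1)^+\}\,g^++\min\{1,T(-X-1)^+\}\,(-g)^+ .$$
This is a continuous form of a standard device for removing constraints [Cutkosky, 2020]. Checking the cases $|X|\le1$, $X>1$ and $X<-1$ gives $|\tilde g|\le1$ and
$$(c-x)g\le(c-x)\tilde g\quad(c=\pm1),\qquad (X-x)\tilde g\le1/T.\tag{6}$$
The learner then sets
$$S'=S+\tilde g,\qquad w'=w\big(1+b(z)\tilde g/2\big)+1/T .$$
Let $\lambda$ be $\frac12+T(\hat g-\tilde g)$ projected onto $[0,1]$. The new point $z'$ lies a fraction $\lambda$ of the way along the tree path from $(q,S')$ to $(q',S')$.

If $z$ is a vertex, this rule gives $z'=(z,S')$ whichever incident edge is used. The update is therefore continuous. Call a round *undecided* if $0<\lambda<1$, and *decided* otherwise.

*Undecided runs carry little input.* We have $w'-w=(X-Y)\tilde g+1/T\le4$ by (6), so $1/T\le w\le5T$ throughout.

In an undecided round, $|\hat g-\tilde g|<1/T$, which gives $b(z)\tilde g\ge|\tilde g|-3/T$. Hence $\ln(w'/w)\ge|\tilde g|/3-3/T$. It follows that
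$$\sum|\tilde g|\le C\ln T\quad\text{over any run of consecutive undecided rounds.}\tag{7}$$

Initially, and after each decided round, the label of $z$ equals $S$. During the undecided run that follows, the label stays in the smallest interval with integer endpoints that contains all values of $S$ since then. So the label is always within $C\ln T$ of $S$.

*Phases.* In each round the owner of $z$ either stays the same or is extended by the label of an endpoint of the current edge. Let $(a_0,\dots,a_n)$ be the owner at the start of round $T$. Let phase $i$ consist of the rounds that begin with owner $(a_0,\dots,a_i)$.

A decided round ends on a line. Once $z$ is on its owner's line, it stays there until the owner is extended, and the next decided round extends it. So a phase has at most two decided rounds, and by (7) it has $\sum|\tilde g|\le C\ln T$.

Let $S_i$ be the value of $S$ at the start of phase $i$. Then $|S_i-a_i|\le C\ln T$ and $|a_{i+1}-a_i|\le C\ln T$. Let $y_i$ be the reference play for $(a_0,\dots,a_i)$. During phase $i$, the value $Y(z)$ lies between $y_{i-1}$ and $y_i$, where $y_{-1}=y_0$.

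*Regret.* Write $Y_t$ for the value of $Y(z)$ in round $t$. Using (6) and summing the increments of $w$,
$$\sum_t(c_t-x_t)g_t\le\sum_t(c_t-Y_t)\tilde g_t+2 .$$
Let $c'_i$ be the comparator's action at the start of phase $i$, and let $V=\sum_{i<n}|y_{i+1}-y_i|$. Drop the last phase, and replace $(c_t,Y_t)$ by $(c'_i,y_i)$ in each other phase. This costs at most $C(k+V)\ln T$ and leaves $\sum_{i<n}(c'_i-y_i)(S_{i+1}-S_i)$. By summation by parts, replacing $S_i$ with $a_i$ has a cost of the same order. Thus
$$\sum_t(c_t-x_t)g_t\le\sum_{i<n}(c'_i-y_i)(a_{i+1}-a_i)+C(k+V)\ln T .$$

None of these constants depends on $\Theta$. Choose $C_1$ larger than all of them. Then no reference input is clipped, and by (5) the right side is at most $\Theta(C\sqrt{kT}+k)=O(\sqrt{kT}\log T)$. □
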